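\documentclass[a4paper,11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{examplenonum}{Example}
\setlist[enumerate,1]{label=(\roman*)}

\newcommand*{\N}{\mathbb{N}}
\newcommand*{\CalL}{\mathcal{L}}
\newcommand*{\T}{\mathbf{T}}
\newcommand*{\Inf}{\mathbf{Inf}}
\newcommand*{\Ex}{\mathbf{Ex}}
\newcommand*{\Mex}{\mathbf{Mex}}
\newcommand*{\Conv}{\mathbf{Conv}}
\newcommand*{\NU}{\mathbf{NU}}
\newcommand*{\SNU}{\mathbf{SNU}}
\newcommand*{\Dec}{\mathbf{Dec}}
\newcommand*{\SDec}{\mathbf{SDec}}
\newcommand*{\WMon}{\mathbf{WMon}}
\newcommand*{\ps}{\mathrm{pos}}
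\newcommand*{\ngt}{\mathrm{neg}}
\newcommand*{\dom}{\mathrm{dom}}
\newcommand*{\inseg}{\sqsubseteq}

\title[The Price of Learning Restrictions]{Learning from Informant:\\
The Price of Learning Restrictions in Program Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A collection of infinite languages that is learnable in the limit from
informant is also learnable conservatively and strongly decisively, and hence
without U-shapes. We determine what this costs in the size of the final
program. An \emph{overhead} of a learner is a function that bounds its final
index in terms of the least index of the target language.

\smallskip
We construct a collection of co-finite languages that is learnable with
computable overhead, although every overhead of every non-U-shaped learner for
it computes the third Turing jump $\emptyset'''$. This lower bound is optimal.

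\smallskip
More generally, we compare seven settings: unrestricted, weakly monotonic,
non-U-shaped, strongly non-U-shaped, decisive, strongly decisive and
conservative learning. For collections of infinite languages learnable with
computable overhead in one setting, we find the exact worst-case Turing degree
of the overhead needed in each other setting. It is always $\mathbf 0$,
$\mathbf 0''$ or $\mathbf 0'''$. Consequently, on infinite languages, requiring
a computable overhead splits these seven otherwise equivalent settings into
exactly six levels.
\end{abstract}

\maketitle

\section{Introduction}

In Gold's model of \emph{learning from informant} \cite{Gol67}, a computable
learner is told, for one natural number after another, whether it belongs to an
unknown recursively enumerable language. After each datum the learner proposes a
program. It succeeds, in the sense of \emph{$\Ex$-learning}, if its proposals
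converge to a program that enumerates the language.

Two further demands are common. The first concerns the route the learner takes.
For instance, it should not give up a correct conjecture for a wrong one and
recover later, a behavior called a \emph{U-shape}. The second concerns the
result: the final program should not be much larger than necessary. We say that
a learner has \emph{overhead} $g$ if its final index for each target $L$ is at
most $g(\mu(L))$, where $\mu(L)$ is the least index of $L$. Learning with a
computable overhead is Freivalds' identification of \emph{nearly minimal}
programs \cite{Fre75}.

Aschenbach, K\"otzing and Seidel \cite{AKS18} study the first demand. Their main
theorem states that six restrictions on the route, among them the absence of
U-shapes, cost no learning power. Their simulation writes data into the
hypotheses and gives no control over program size. We ask how far it can be
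improved in this respect.

\begin{examplenonum}
Every co-finite set is learned by conjecturing the complement of the negative
data seen so far. This learner has no U-shapes, but its final program is a table
of exceptions, which may be enormous compared with the shortest program.

A second learner uses the table only while the number of exceptions is even.
While it is odd, the learner conjectures a program $p(c)$ that depends only on
the least exception $c$. It may thus leave $p(c)$ and come back to it many
times. Proposition~\ref{prop:lowNU} uses a slight variant of this learner. For a
suitable $p$, the co-finite sets on which it ends with a nearly minimal program
can be learned without U-shapes only at an overhead that computes
$\emptyset'''$.
\end{examplenonum}

\subsection{Our Contributions}

The six restrictions are weak monotonicity ($\WMon$), non-U-shapedness ($\NU$),
strong non-U-shapedness ($\SNU$), decisiveness ($\Dec$), strong decisiveness
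($\SDec$) and conservativeness ($\Conv$). We write $\T$ for no restriction. For
any two of these seven settings $\delta$ and $\delta'$ we answer the following
question.

\begin{quote}
A collection of infinite languages has a $\delta$-learner with computable
overhead. What overhead does a $\delta'$-learner need?
\end{quote}

The answer is the entry $d=d(\delta,\delta')$ of Table~\ref{tab:cost}. By
Theorem~\ref{thm:main}, an overhead computable in $\emptyset^{(d)}$ always
suffices, and for some collection of co-finite languages every possible overhead
computes $\emptyset^{(d)}$. The learners themselves never use an oracle. The
jumps only measure how fast the overhead has to grow.

\begin{table}[ht]
\begin{tabular}{l|ccccc}
$\delta\ \backslash\ \delta'$ & $\WMon$ & $\NU$ & $\Dec$ & $\SNU,\Conv$ & $\SDec$\\
\hline
$\T$          & 2 & 3 & 3 & 3 & 3\\
$\WMon$       & 0 & 3 & 3 & 3 & 3\\
$\NU$         & 0 & 0 & 2 & 3 & 3\\
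$\Dec$        & 0 & 0 & 0 & 3 & 3\\
$\SNU,\Conv$  & 0 & 0 & 2 & 0 & 2\\
$\SDec$       & 0 & 0 & 0 & 0 & 0
\end{tabular}
\medskip
\caption{The number $d(\delta,\delta')$ of jumps needed on collections of
infinite languages. We put $d(\delta,\T)=0$.}
\label{tab:cost}
\end{table}

The first row shows that none of the six restrictions is free once programs have
to be nearly minimal. Every learnable collection is learnable with a
$\emptyset'''$-computable overhead, so the price of avoiding U-shapes is as high
as a price can be.

The upper bounds require new simulations. Although weak monotonicity is
expensive in general, a non-U-shaped learner can be replaced by a weakly
monotonic one at computable cost. On infinite languages it can also be replaced
by a decisive one for one jump less than the general bound. The resulting map is
shown in Figure~\ref{fig:map}.

\begin{figure}[ht]
\begin{tikzpicture}[zone/.style={draw=lightgray,line width=2pt,rounded corners,
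inner sep=4pt}]
\node[zone] (t) at (0,0) {$\T$};
\node[zone] (w) at (0,-1.2) {$\WMon$};
\node[zone] (n) at (0,-2.4) {$\NU$};
\node[zone] (d) at (-2.4,-3.6) {$\Dec$};
\node[zone] (c) at (2.4,-3.6) {$\SNU\quad\Conv$};
\node[zone] (s) at (0,-4.8) {$\SDec$};
\draw (t) -- node[right] {$\emptyset''$} (w);
\draw (w) -- node[right] {$\emptyset'''$} (n);
\draw (n) -- node[above left] {$\emptyset''$} (d);
\draw (n) -- node[above right] {$\emptyset'''$} (c);
\draw (d) -- node[below left] {$\emptyset'''$} (s);
\draw (c) -- node[below right] {$\emptyset''$} (s);
\end{tikzpicture}
\caption{Learning infinite languages from informant with computable overhead.
Each line is a proper inclusion of the lower level in the upper one. Its label
is the overhead needed to move down.}
\label{fig:map}
\end{figure}

\subsection{More Connections to Prior Research}

The closest result is \cite[Proposition~4.3 and Theorem~4.6(i)]{AKS18}, which
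states $[\Inf\delta\Ex]=[\Inf\Ex]$ for the six restrictions and arbitrary
collections. As we read it, the argument for conservativeness there needs a
positive datum beyond the point of a mind change, which a finite language need
not supply. We therefore do not rely on that result.
Proposition~\ref{prop:conv} adapts its idea of poisoned hypotheses and proves
what we need for infinite languages.

The approach through maps of delayable restrictions goes back to \cite{KP16}.
For informants it has been continued for iterative learners, where strong
non-U-shapedness is restrictive \cite{KKS20}, and for behaviorally correct
learners, where weak monotonicity is not \cite{Moh22}. In learning from text,
U-shapes are unnecessary for $\Ex$-learning \cite{BCMSW08} but necessary for
vacillatory learning \cite{CCJS08}. These results concern learnability
regardless of program size.

Nearly minimal identification is restrictive \cite{Kin77}, and its interplay
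with anomalies and mind changes is studied in \cite{Che82}. Ambainis, Case, Jain
and Suraj \cite{ACJS04} show for function learning that limit-computable
overheads give more power than computable ones. We know of no earlier lower
bound on the overhead caused by the restrictions considered here.

Measuring a gap in succinctness by the Turing degrees of its bounding functions
is an idea from descriptional complexity \cite{MF71,Hay82,BG16}. We also borrow
three classical techniques: amalgamation of unrefuted programs as in
\cite{CS83}, turning discarded enumerations into distinct finite sets as in
\cite{Fri58}, and the movable markers from the $\Sigma_3$-completeness of
co-finiteness, see \cite{Soa87}.

\subsection{Outline}

Section~\ref{sec:setting} fixes the setting and Section~\ref{sec:normal}
provides normal forms. The upper bounds are in Section~\ref{sec:upper}.
Section~\ref{sec:lower} contains the lower bounds, which need only
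Lemma~\ref{lem:normal} from the two sections before it, and ends with the main
theorem.

\section{Informant Learning with Bounded Overhead}
\label{sec:setting}

We fix an acceptable programming system $\varphi$ and let $W_p=\dom(\varphi_p)$.
The set $W_p^s\subseteq[0,s]$ is the part of $W_p$ enumerated by stage $s$. A
\emph{language} is a recursively enumerable (r.e.) subset of $\N$, and
$\mu(L)=\min\{p\mid W_p=L\}$. Finite objects are identified with their codes.
The pairing function is a computable bijection with $\langle y,v\rangle\ge y$.
By padding, functions obtained from s-m-n are taken to be one-one with decidable
range. The $r$-th jump of the empty set is $\emptyset^{(r)}$. A total function
\emph{bounds} a partial function if it is at least as large wherever the latter
is defined. For background see \cite{Soa87}.

\subsection{Learners and Learning Restrictions}

An \emph{informant} for $L$ is an infinite sequence $I$ whose range is
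$(L\times\{1\})\cup((\N\setminus L)\times\{0\})$. Its first $t$ entries form
$I[t]$. For a finite sequence $\sigma$ of such pairs, $\ps(\sigma)$ and
$\ngt(\sigma)$ are the sets of numbers labeled $1$ and $0$, respectively. A set
$A$ is \emph{consistent} with $\sigma$ if $\ps(\sigma)\subseteq A$ and
$\ngt(\sigma)\cap A=\emptyset$.

The \emph{canonical} informant for $A$ labels $0,1,2,\dots$ in this order. Its
initial segments $A[t]$ are called \emph{strings}. We write $\sigma\inseg\tau$
for initial segments, $\sigma\sqsubset\tau$ for proper ones, and
$\sigma\inseg A$ for $\sigma=A[|\sigma|]$.

\begin{definition}
A \emph{learner} is a partial computable function $M$ from finite sequences of
labeled numbers to $\N$. It \emph{learns} $L$ from an informant $I$ for $L$ if
all $h_t=M(I[t])$ are defined and converge to an index of $L$, its \emph{final
index}. The restrictions require the following for all $r\le s\le t$.
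\begin{align*}
\Conv:&\quad W_{h_s}\text{ consistent with }I[t]\ \Rightarrow\ h_s=h_t;\\
\WMon:&\quad W_{h_s}\text{ consistent with }I[t]\ \Rightarrow\
 W_{h_s}\subseteq W_{h_t};\\
\Dec:&\quad W_{h_r}=W_{h_t}\ \Rightarrow\ W_{h_r}=W_{h_s};\\
\SDec:&\quad W_{h_r}=W_{h_t}\ \Rightarrow\ h_r=h_s;\\
\NU:&\quad W_{h_r}=W_{h_t}=L\ \Rightarrow\ W_{h_r}=W_{h_s};\\
\SNU:&\quad W_{h_r}=W_{h_t}=L\ \Rightarrow\ h_r=h_s.
\end{align*}
The restriction $\T$ requires nothing. Let $\Delta$ be the set of these seven.
\end{definition}

These are the definitions of \cite{AKS18}. They immediately give
\begin{equation}\label{eq:backbone}
\begin{gathered}
\Conv\Rightarrow\WMon,\qquad \Conv\Rightarrow\SNU\Rightarrow\NU,\\
\SDec\Rightarrow\SNU,\qquad \SDec\Rightarrow\Dec\Rightarrow\NU.
\end{gathered}
\end{equation}

\subsection{Overhead}

\begin{definition}
Let $g\colon\N\to\N$ be non-decreasing. A learner \emph{$\delta$-learns a
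collection $\CalL$ with overhead $g$} if, on every informant for every
$L\in\CalL$, it obeys $\delta$ and learns $L$ with a final index of at most
$g(\mu(L))$. By $[\Inf\delta\Mex]$ we denote the set of all collections that are
$\delta$-learnable with a computable overhead.
\end{definition}

Requiring $g$ to be non-decreasing loses nothing, since every function computes
its running maximum.

\section{Normal Forms}
\label{sec:normal}

\subsection{Canonical Informants and Totality}

Each $\delta\in\Delta$ is \emph{delayable} \cite[Lemma~2.12]{AKS18}. This means
the following. Suppose that $(h_t)$ obeys $\delta$ on $I$, that $s$ is
non-decreasing and unbounded, and that $I'$ is an informant such that $I'[t]$
always contains the data of $I[s(t)]$. Then $(h_{s(t)})$ obeys $\delta$ on $I'$.
Delaying does not change the final index. So the normal forms of
\cite[Section~3]{AKS18} preserve the overhead.

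\begin{lemma}\label{lem:normal}
Let $\delta$ be a conjunction of restrictions from $\Delta$.
\begin{enumerate}
\item A collection that is $\delta$-learnable with overhead $g$ from canonical
informants is $\delta$-learnable with overhead $g$.
\item There is a uniformly computable sequence $M_0,M_1,\dots$ of total learners
on strings such that every collection that is $\delta$-learnable with overhead
$g$ is so learned from canonical informants by some $M_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), apply the given learner to the longest string all of whose entries have
been seen. For (ii), let $M_{\langle m,d\rangle}(\sigma)=\varphi_m(\rho)$ for
the longest $\rho\inseg\sigma$ on which $\varphi_m$ halts within $|\sigma|$
steps, and let the value be $d$ if there is no such $\rho$. Choose $m$ as a
program for the given learner and $d$ as its initial hypothesis. In both cases
the new hypothesis sequence is a delayed version of the old one.
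\end{proof}

From now on, learners are total and read strings, and ``on $L$'' means on the
canonical informant for $L$.

\begin{lemma}\label{lem:bound}
Every partial $\emptyset^{(r)}$-computable function is bounded by a
non-decreasing $\emptyset^{(r+1)}$-computable function. Every learner has a
$\emptyset'''$-computable overhead on the collection of languages it learns.
\end{lemma}

\begin{proof}
The oracle $\emptyset^{(r+1)}$ decides the domain of the partial function and
can take the maximum of its values up to a given argument. For the second claim,
$\emptyset'$ computes $W_i[t]$ from $i$ and $t$. Hence
$i\mapsto\lim_tM(W_i[t])$ is partial $\emptyset''$-computable.
\end{proof}

\subsection{Tidy Learners}

A non-U-shaped learner never has to return to an index after it has proposed a
smaller one.

\begin{definition}
Given a learner $M$, an index $k$ is \emph{banned} at $\sigma$ if there are
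$r<s\le|\sigma|$ with $M(\sigma[r])=k>M(\sigma[s])$. The learner is \emph{tidy}
if there is no string $\sigma$ at which $M(\sigma)$ is banned.
\end{definition}

\begin{lemma}\label{lem:tidy}
A collection that is $\NU$-learnable with overhead $f$ is $\NU$-learnable with
overhead $f$ by a tidy learner.
\end{lemma}

\begin{proof}
Let $M$ be the given learner. We define $M'$ recursively. If $M'$ has not output
$M(\sigma)$ on a proper initial segment of $\sigma$, let $M'(\sigma)=M(\sigma)$.
Otherwise let $r$ be least with $M'(\sigma[r])=M(\sigma)$ and put
\[M'(\sigma)=\min\{M'(\sigma[s])\mid r\le s<|\sigma|\}.\]

Suppose that $\sigma$ is a shortest string at which $k=M'(\sigma)$ is banned for
$M'$. Then the second case applies, and $k=M'(\sigma[s])$ for some $s$ with
$r\le s<|\sigma|$. As $k$ is the minimum, the smaller index that bans $k$ was
output before time $r$. So $k$ is already banned at $\sigma[s]$, a
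contradiction.

Let $M$ learn $L$ without U-shapes, with final index $p$. There is $t_0$ such
that $M(L[t])$ is correct exactly for $t\ge t_0$. Every output of $M'$ is a
present or earlier output of $M$, so $M'$ is wrong before $t_0$. For $t\ge t_0$
the number $r$, if it exists, is therefore at least $t_0$, and by induction
$M'(L[t])$ is correct. Once $M$ is constantly $p$, the minimum no longer changes
and is at most $p$.
\end{proof}

\subsection{Expiring Hypotheses}

A learner with a computable overhead has an additional reason to distrust a
hypothesis: a much smaller program may reproduce the data. Fix a computable
non-decreasing $f$ with $f(i)\ge i$ for all $i$. Every computable overhead can
be increased to such a function.

\begin{definition}
Let $k\in\N$ and let $\rho$ be a string. The pair $(k,\rho)$ \emph{expires at
stage $s$} if $s$ is the least number $s\ge|\rho|$ such that
$\rho\inseg W_i^s$ for some $i$ with $f(i)<k$.
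\end{definition}

This relation between $k$, $\rho$ and $s$ is decidable.

\begin{lemma}\label{lem:expire}
Let $L$ be a language.
\begin{enumerate}
\item If $k>f(\mu(L))$, then $(k,L[t])$ expires for every $t$.
\item There is a number $t_L$, given by a partial $\emptyset'$-computable
function of $\mu(L)$, such that $(k,L[t])$ never expires if $k\le f(\mu(L))$ and
$t\ge t_L$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), take $i=\mu(L)$. For (ii), use $\emptyset'$ to find for each $i<\mu(L)$
a number $x_i$ on which $W_i$ and $L$ differ. Choose $t_L$ above all $x_i$ and
so large that $x_i\in W_i$ implies $x_i\in W_i^{t_L}$. Then
$L[t]\not\inseg W_i^s$ whenever $s\ge t\ge t_L$ and $i<\mu(L)$. Finally,
$f(i)<k\le f(\mu(L))$ implies $i<\mu(L)$.
\end{proof}

\section{Upper Bounds on the Overhead}
\label{sec:upper}

\subsection{Conservative and Strongly Decisive Learning}

Apart from the bound on the overhead, part (i) of the next proposition is the
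statement of \cite[Proposition~4.3]{AKS18} for infinite languages.

\begin{proposition}\label{prop:conv}
Let $\CalL$ be a collection of infinite languages.
\begin{enumerate}
\item If $\CalL$ is learnable, then it is $\Conv\SDec$-learnable with a
$\emptyset'''$-computable overhead.
\item If $\CalL$ is $\SNU$-learnable with overhead $f$, then it is
$\Conv$-learnable with overhead $b\circ f$ for a computable $b$.
\item If $\CalL\in[\Inf\SNU\Mex]$, then it is $\Conv\SDec$-learnable with a
$\emptyset''$-computable overhead.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume that the given learner $M$ never returns to an abandoned index, on
any string. In (i), pad each hypothesis with the time of the last mind change.
In (ii) and (iii), always output the index whose first occurrence is the most
recent. This keeps the final index, because a strongly non-U-shaped learner
never abandons it.

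For an index $p$ and a string $\rho$ we build a finite or infinite sequence of
strings, starting with $\tau_0=\rho$. Let $\tau_{k+1}$ be the first string found
that has the form $W_p^s[t]$ with $s\ge t>|\tau_k|$ and satisfies
\[\rho\inseg\tau_{k+1},\qquad \ps(\tau_k)\subseteq\ps(\tau_{k+1}),\qquad
M(\tau_{k+1})=p.\]
Let $a(p,\rho)$ be an index of $A=\bigcup_k\ps(\tau_k)$. This set has three
properties.
\begin{enumerate}[label=(\alph*)]
\item $A$ is consistent with $\rho$.
\item If $\rho\inseg W_p$ and $M$ converges to $p$ on $W_p$, then $A=W_p$.
\item Suppose that $\sigma\sqsupset\rho$ ends with a positive datum, that $M$
outputs $p$ on an initial segment of $\sigma$, and that $M(\sigma)\ne p$. Then
$A$ is inconsistent with $\sigma$.
\end{enumerate}
Property (a) is clear. In (b) we have $A\subseteq W_p$, and every search
succeeds because all long initial segments of $W_p$ qualify. The parameters $s$
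and $t$ tend to infinity, so $A=W_p$. For (c), assume that $A$ is consistent
with $\sigma$. Then $\ps(\sigma)\subseteq\ps(\tau_k)$ for some $k$. The last
datum of $\sigma$ is positive, so $|\tau_k|\ge|\sigma|$ and $k\ge1$. Since
$\ps(\tau_k)$ avoids $\ngt(\sigma)$, we get $\sigma\inseg\tau_k$. But
$M(\tau_k)=p$, so $M$ returns to $p$, a contradiction.

The new learners maintain a string $\rho$, initially empty. Whenever the input
$\sigma$ ends with a positive datum and $M(\sigma)\neq M(\rho)$, they replace
$\rho$ by $\sigma$. The learner $M'$ then outputs $a(M(\rho),\emptyset)$ and the
learner $M''$ outputs $a(M(\rho),\rho)$. By (c), both abandon a hypothesis only
on a string with which it is inconsistent, so both are conservative. By (a), all
later hypotheses of $M''$ are consistent with that string, so $M''$ is strongly
decisive.

Let $L\in\CalL$ and let $p$ be the final index of $M$ on $L$. As $L$ is
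infinite, $\rho$ converges to a string $\rho^*$ with $M(\rho^*)=p$. By (b), both
learners learn $L$. Lemma~\ref{lem:bound} now gives (i). The final index of $M'$
is $a(p,\emptyset)$, which gives (ii). Finally, $\rho^*$ is the shortest initial
segment of $W_p$ on which $M$ outputs $p$ and which is empty or ends with a
positive datum. So $a(p,\rho^*)$ is a partial $\emptyset'$-computable function
of $p$, and Lemma~\ref{lem:bound} gives (iii).
\end{proof}

\subsection{Weakly Monotonic Learning}

Conjecturing the union of all unrefuted hypotheses is weakly monotonic. To keep
the final program small, we must also be able to drop large hypotheses that are
never refuted. For finite $Z$ let $U(Z)$ be an index, computed from $Z$, of
$W_Z=\bigcup_{a\in Z}W_a$. We also write $W_Z^s=\bigcup_{a\in Z}W_a^s$.

\begin{lemma}\label{lem:union}
Let $N$ be a learner, and let ``$\rho$ retires $a$'' be a decidable relation
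which implies that $W_a\subseteq[0,|\rho|)$ or
$W_a\cap\ngt(\rho)\ne\emptyset$. Then there is a weakly monotonic learner that
learns every $L$ learned by $N$. Its final index on $L$ is $U(Z)$, where each
member of $Z$ is the final index of $N$ or a hypothesis of $N$ on $L$ that no
$\rho\inseg L$ retires.
\end{lemma}

\begin{proof}
Let $Z(\sigma)$ consist of $N(\sigma)$ and all earlier hypotheses $a$ of $N$ on
$\sigma$ for which neither of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $W_a^{|\sigma|}\cap\ngt(\sigma)\ne\emptyset$;
\item some $\rho\inseg\sigma$ retires $a$ and satisfies
$\ps(\rho)\subseteq W_{N(\sigma)}^{|\sigma|}$.
\end{enumerate}
The new learner outputs $U(Z(\sigma))$.

Let $\tau\inseg\sigma$, let $W_{Z(\tau)}$ be consistent with $\sigma$, and let
$a\in Z(\tau)\setminus Z(\sigma)$. As $W_a$ avoids $\ngt(\sigma)$, it is (b)
that holds, and $W_a\subseteq\ps(\rho)\subseteq W_{N(\sigma)}$. Thus
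$W_{Z(\tau)}\subseteq W_{Z(\sigma)}$, which is weak monotonicity.

Once $N$ has converged on $L$ to an index of $L$, the sets $Z(L[t])$ decrease,
so they converge. Their limit contains that index. By (a) it contains only
indices of subsets of $L$. By (b) it contains no other index that is ever
retired.
\end{proof}

\begin{proposition}\label{prop:wmon}
Let $\CalL$ be any collection of languages.
\begin{enumerate}
\item If $\CalL$ is $\NU$-learnable with overhead $f$, then it is
$\WMon$-learnable with overhead $b\circ f$ for a computable $b$.
\item If $\CalL\in[\Inf\Mex]$, then it is $\WMon$-learnable with a
$\emptyset''$-computable overhead.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By Lemma~\ref{lem:tidy} the given learner $M$ may be assumed tidy. Let
$N(\sigma)=a(k,S)$, where
\begin{gather*}
k=M(\sigma),\qquad S=\{i\le k\mid W_i^{|\sigma|}\cap\ngt(\sigma)=\emptyset\},\\
W_{a(k,S)}=\bigcup\{\ps(\tau)\mid \tau=W_S^s[t]\text{ for some }s\ge t,
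\text{ and }M(\tau)=k\}.
\end{gather*}
Say that $\rho$ retires $a(k,S)$ if $k$ is banned at some $\pi\inseg\rho$ with
$\ps(\pi)\subseteq W_S^{|\rho|}$. Suppose that this holds and that $W_{a(k,S)}$
avoids $\ngt(\rho)$. A string $\tau$ in the union with $|\tau|>|\rho|$ would
then extend $\pi$, and $M(\tau)=k$ would contradict tidiness. So
$W_{a(k,S)}\subseteq[0,|\rho|)$, as Lemma~\ref{lem:union} requires.

Let $L\in\CalL$ and let $p$ be the final index of $M$ on $L$. The set $S$
converges to $\{i\le p\mid W_i\subseteq L\}$. For this set $W_S=L$, and hence
$W_{a(p,S)}=L$. So $N$ learns $L$. If $N$ outputs $a(k,S)$ on $L$ with $k>p$,
then $p\in S$ and $k$ is eventually banned, so $a(k,S)$ is retired. The set $Z$
from Lemma~\ref{lem:union} is thus contained in
$\{a(k,S)\mid k\le p,\ S\subseteq[0,p]\}$, and $U(Z)$ is computably bounded in
$p$.

(ii) Let $M$ have computable overhead $f$ with $f(i)\ge i$. Let $W_{a(k,\rho)}$
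be $W_k^s$ if $(k,\rho)$ expires at stage $s$, and $W_k$ if it never expires. In
the first case every string of length greater than $s$ retires $a(k,\rho)$. Put
$N(\sigma)=a(M(\sigma),\rho)$, where $\rho\inseg\sigma$ is shortest such that
$(M(\sigma),\rho)$ has not expired by stage $|\sigma|$. If there is no such
string, take $\rho=\sigma$.

Let $L\in\CalL$. By Lemma~\ref{lem:expire}(ii), the pair $(M(\sigma),\rho)$
converges on $L$ to one that never expires, so $N$ learns $L$. If a hypothesis
$a(k,\rho)$ of $N$ on $L$ is never retired, then $(k,\rho)$ never expires.
Lemma~\ref{lem:expire} gives $k\le f(\mu(L))$ and then, as $\rho$ was chosen
shortest, $|\rho|\le t_L$. So $U(Z)$ is computably bounded in $\mu(L)$ and
$t_L$, and Lemma~\ref{lem:bound} applies.
\end{proof}

\subsection{Decisive Learning}

A decisive learner may return to a small program, provided that all hypotheses
in between describe the same set as that program. In the next proof the
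intermediate hypotheses expire and then copy the hypothesis to which the learner
returns. All other hypotheses are kept distinct from one another.

\begin{proposition}\label{prop:dec}
Every collection $\CalL\in[\Inf\NU\Mex]$ of infinite languages is
$\Dec$-learnable with a $\emptyset''$-computable overhead.
\end{proposition}

\begin{proof}
Let $M$ be a tidy $\NU$-learner for $\CalL$ with computable overhead $f$, where
$f(i)\ge i$. We say that a string $\rho$ expires when $(M(\rho),\rho)$ does.

The \emph{record} $R_k(\sigma)$ consists of two subsets of $[0,f(k)]$: the
indices output by $M$ on initial segments of $\sigma$, and the indices banned at
$\sigma$. Both sets can only grow when $\sigma$ is extended. The \emph{type} of
$\sigma$ is $(k,R_k(\sigma))$ with $k=M(\sigma)$. Recursively, call $\rho$ a
\emph{node} if every node $\pi\sqsubset\rho$ of the same type has expired by
stage $|\rho|$. Being a node is decidable. The \emph{head} of $\sigma$ is the
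longest node $\rho\inseg\sigma$ of the same type as $\sigma$. It exists by the
definition of nodes.

A node $\rho$ with $k=M(\rho)$ is \emph{valid} if it never expires, $W_k$ is
infinite, $\rho\inseg W_k$, and $R_k(W_k[t])=R_k(\rho)$ for all $t\ge|\rho|$.
Validity is a $\Pi_2$ property.

\smallskip\noindent
\emph{Claim 1. Distinct valid nodes $\rho,\rho'$ satisfy
$W_{M(\rho)}\ne W_{M(\rho')}$.}

Otherwise both are initial segments of the same set, say $\rho\sqsubset\rho'$.
Let $k=M(\rho)$ and $k'=M(\rho')$. By validity, $R_k(\rho')=R_k(\rho)$. Each of
the following four cases is impossible.
\begin{itemize}
\item If $k'<k$, then $k$ is banned at $\rho'$ but not at $\rho$, so the records
differ.
\item If $k'=k$, the two nodes have the same type, so $\rho$ expires.
\item If $k<k'\le f(k)$, the equality of the records shows that $k'$ was output
before $\rho$. So $k'$ is banned at $\rho$ and at $\rho'$, against tidiness.
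\item If $k'>f(k)$, then $\rho'$ expires by Lemma~\ref{lem:expire}(i).
\end{itemize}

\smallskip\noindent
\emph{Claim 2. On $L\in\CalL$ there are only finitely many nodes, and the head
converges to a valid node $\rho^*$ with $W_{M(\rho^*)}=L$. Every longer node
$\rho\inseg L$ expires and satisfies $W_{M(\rho)}=L$.}

The type of $L[t]$ converges to some $(p,R)$, where $W_p=L$ and
$p\le f(\mu(L))$. Suppose that all nodes of this type on $L$ expire. By
Lemma~\ref{lem:expire}(ii) they are shorter than $t_L$. So all of them have
expired by some stage, and every long $L[t]$ is a node of this type, which is
absurd. Hence some node $\rho^*\inseg L$ of type $(p,R)$ never expires. No
longer initial segment of this type is a node. Therefore there are finitely many
nodes on $L$, and the head converges to $\rho^*$. The record $R_p$ has reached
its limit at $\rho^*$, so $\rho^*$ is valid.

Let $\rho\inseg L$ be a longer node and $k=M(\rho)$. Then $W_k=L$ by $\NU$. We
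have $k\ne p$, since $\rho$ is not of type $(p,R)$, and $k\ge p$ by tidiness.
Thus $k$ is not banned at $\rho$ but is banned later on $L$. As $R_p$ no longer
changes, $k>f(p)$, and $\rho$ expires by Lemma~\ref{lem:expire}(i). This proves
Claim~2.

\smallskip
For each node $\rho$ we enumerate a set $Y_\rho\subseteq W_{M(\rho)}$. Fix a
computable test that $\rho$ passes at infinitely many stages if and only if it
is valid. Consider a stage $s$ at which $\rho$ passes the test and has not
expired. Let $m$ be the least number of the form $\langle\rho,j\rangle+1$ above
the current size of $Y_\rho$. If $|W^s_{M(\rho)}|\ge m$, enlarge $Y_\rho$ to the
first $m$ elements enumerated into $W_{M(\rho)}$.

If $\rho$ is valid, then $Y_\rho=W_{M(\rho)}$. Otherwise $Y_\rho$ is finite, and
its size determines $\rho$ unless it is zero. With Claim~1 we obtain
\begin{equation}\label{eq:distinct}
Y_\rho=Y_{\rho'}\ne\emptyset\quad\Rightarrow\quad\rho=\rho'.
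\end{equation}

For nodes $\alpha\inseg\beta$, say that $\alpha$ \emph{absorbs} $\beta$ if every
node $\gamma$ with $\alpha\sqsubset\gamma\inseg\beta$ expires and satisfies
$Y_\gamma\subseteq Y_\alpha$. This relation is r.e., because $Y_\gamma$ is
completely known once $\gamma$ expires. It is reflexive and transitive, and if
$\alpha$ absorbs $\beta$, then it absorbs every node between them. Let
$\lambda(\beta)$ be the shortest node that absorbs $\beta$. By s-m-n we compute
an index $x(\beta)$ of
\[X_\beta=\bigcup\{Y_\alpha\mid\alpha\text{ absorbs }\beta\}
=Y_{\lambda(\beta)}.\]
If $\alpha$ absorbs $\beta$, then $\lambda(\alpha)=\lambda(\beta)$. Indeed,
transitivity gives $\lambda(\beta)\inseg\lambda(\alpha)$, and then
$\lambda(\beta)$ also absorbs $\alpha$. It follows that for nodes
$\beta\inseg\gamma\inseg\beta'$,
\begin{equation}\label{eq:interval}
X_\beta=X_{\beta'}\ne\emptyset\quad\Rightarrow\quad X_\gamma=X_\beta.
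\end{equation}
For by \eqref{eq:distinct} we have $\lambda(\beta)=\lambda(\beta')$, and this
node absorbs both $\beta$ and $\gamma$.

The new learner starts with an index of $\emptyset$. On input $\sigma$, let
$\alpha$ be the head of $\sigma$ and $\beta$ the longest node with
$\beta\inseg\sigma$. If $|\sigma|$ steps of enumeration show that
$Y_\alpha\neq\emptyset$ and that $\alpha$ absorbs $\beta$, the learner outputs
$x(\alpha)$. Otherwise it repeats its hypothesis. In the first case it
conjectures the non-empty set $X_\alpha=X_\beta$. Since $\beta$ only grows with
$\sigma$, the learner is decisive by \eqref{eq:interval}.

Let $L\in\CalL$. By Claim~2, $\rho^*$ absorbs the last node on $L$, so the
learner converges to $x(\rho^*)$. As $\rho^*$ never expires, no other node
absorbs it, and $X_{\rho^*}=Y_{\rho^*}=L$. Given $(p,R)$, the oracle
$\emptyset'$ finds $\rho^*$ as the only node of this type on $W_p$ that never
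expires. The types $(p,R)$ with $p\le f(\mu(L))$ form a finite set computable
from $\mu(L)$. So Lemma~\ref{lem:bound} yields a $\emptyset''$-computable
overhead.
\end{proof}

\section{Lower Bounds on Co-finite Languages}
\label{sec:lower}

\subsection{Fast-growing Functions and Separating Collections}

We will force overheads to bound one of two partial functions. If $W_e$ is
finite, let $w_2(e)=\max(W_e\cup\{0\})$. Let $w_3(e)$ be the least $k$, if there
is one, for which the \emph{column} $\{x\mid\langle k,x\rangle\in W_e\}$ is
infinite.

Let $\theta_r(x)$ be the running time of the $x$-th oracle machine with oracle
$\emptyset^{(r)}$ on input $x$. Its domain is $\emptyset^{(r+1)}$. So an oracle
that computes both $\emptyset^{(r)}$ and a bound on $\theta_r$ computes
$\emptyset^{(r+1)}$. The following lemma is standard.

\begin{lemma}\label{lem:jump}
\begin{enumerate}
\item For $r\le1$ there is a computable $\varepsilon$ such that the restriction
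of $w_2\circ\varepsilon$ to $\dom(\theta_r)$ is defined everywhere on this set,
is at least $\theta_r$, and is partial $\emptyset^{(r)}$-computable.
\item For $d\in\{2,3\}$, every function that bounds $w_d$ computes
$\emptyset^{(d)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $r=0$, enumerate $\theta_0(x)$ into $W_{\varepsilon(x)}$ if it is
defined. For $r=1$, run the $x$-th machine on $x$ for $s$ steps with the
stage-$s$ approximation to $\emptyset'$, for every $s$. Enumerate the running
times of those runs that halt. If $\theta_1(x)$ is defined, this set is finite
and contains $\theta_1(x)$, and $\emptyset'$ finds its maximum.

(ii) For $d=2$, apply (i) with $r=0$ and then with $r=1$. For $d=3$ let $r\le2$.
The graph of $\theta_r$ is $\Sigma_3$. So there are uniformly r.e.\ sets
$V_{x,y,v}$ such that $\theta_r(x)=y$ if and only if $V_{x,y,v}$ is infinite for
some $v$. Let column $\langle y,v\rangle$ of $W_{\varepsilon(x)}$ be
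$V_{x,y,v}$. Whenever $\theta_r(x)$ is defined, so is $w_3(\varepsilon(x))$, and
it is at least $\theta_r(x)$. Apply this with $r=0,1,2$ in turn.
\end{proof}

For finite $F$ let $C_F=\N\setminus F$, and let $u(F)$ be an index of $C_F$
computed from $F$. The numbers outside a language are its \emph{holes}, and the
least hole is its \emph{tag}. The \emph{task} of a number $c$ is
$\lfloor\log_5\max\{c,1\}\rfloor$, so each task belongs to finitely many tags.
It tells the construction for tag $c$ which learner to work against. Call $F$
\emph{typical} if $F\subseteq[0,4\mu(C_F)]$.

\begin{lemma}\label{lem:count}
\begin{enumerate}
\item For every finite $F$ there are infinitely many odd $x$ such that
$F\cup\{x\}$ is typical.
\item Suppose that for every $c$ with task $z$ we are given a language $L_c$
with tag $c$. Then $c\le4\mu(L_c)$ for one of these $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
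For $a\ge1$ the interval $[a,4a]$ contains more than $a$ odd numbers. If
distinct languages are assigned to them, one of these languages has least index
at least $a$. Use any $a>\max(F\cup\{0\})$ for (i), and $a=5^z$ for (ii).
\end{proof}

Each separation below defines a learner $M$ whose hypotheses are among the
values $p(c)$, $q(c)$, $q(c,k)$, $u(F)$ and $v(F)$ of certain total computable
functions. Let $f(x)$ be the maximum of those values for $c,k\le4x$ and
$F\subseteq[0,4x]$. The separating collection is always
\[\CalL(M)=\{L\text{ co-finite}\mid M\text{ learns }L\text{ with final index at
most }f(\mu(L))\}.\]
By definition, $M$ learns it with the computable overhead $f$. A co-finite
language $L$ learned by $M$ belongs to $\CalL(M)$ in each of the following
cases:
\begin{itemize}
\item $L=C_F$ with $F$ typical, and the final index is $u(F)$ or $v(F)$;
\item the final index is $p(c)$, $q(c)$ or $q(c,k)$ with $c,k\le4\mu(L)$.
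\end{itemize}

\subsection{The Third Jump}

Both lower bounds of this subsection use one construction. It defeats a
hypothesis $i$ of the opposing learner by making suitable holes, and it undoes
this whenever a column $k\le i$ of $W_e$ grows.

Let $c$ have task $\langle n,e\rangle$. We keep a number $\ell$, initially
$c+1$, and a stack, initially empty. An entry $(i,D)$ of the stack consists of a
\emph{label} $i$ and a finite set $D$. At any moment, $F$ is the union of
$\{c\}$ and all sets on the stack. Stage $s=0,1,\dots$ has three steps.
\begin{enumerate}[label=(\arabic*)]
\item If the label of some entry is at least $k$ for some
$\langle k,x\rangle\in W_e^{s+1}\setminus W_e^s$, remove the lowest such entry
and all entries above it.
\item Increase $\ell$ by one and let $i=M_n(C_F[\ell])$. If $i$ is not a label
on the stack, search for an \emph{attack} $(D,\ell')$ on $i$. When one is found,
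push $(i,D)$ and set $\ell=\ell'$.
\item Enumerate $[0,\ell)\setminus F$ into $W_{p(c)}$.
\end{enumerate}
Attacks are defined separately in the two applications, and always satisfy
$\emptyset\ne D\subseteq[\ell,\ell')$. In particular, new holes have not been
enumerated yet. If a search fails, the construction never proceeds and
$W_{p(c)}$ is finite. The function $p$ is computable by s-m-n.

An entry that is never removed is \emph{permanent}. Let $F^*$ be the union of
$\{c\}$ and the sets of all permanent entries. If all searches succeed, then
$W_{p(c)}=\N\setminus F^*$. Moreover, right after a permanent entry has been
pushed, $C_F[\ell]$ is an initial segment of $\N\setminus F^*$.

\begin{lemma}\label{lem:stack}
Suppose that all searches succeed and that $w_3(e)$ is defined. Then $F^*$ is
finite. If $M_n$ converges on $C_{F^*}$ to $i$, then $i$ is the label of a
permanent entry or $i\ge w_3(e)$.
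\end{lemma}

\begin{proof}
Column $w_3(e)$ grows at infinitely many stages, so all permanent labels are
below $w_3(e)$. They are distinct, so $F^*$ is finite.

Suppose that $i<w_3(e)$ is not a permanent label. Consider the stages by which
all permanent entries have been pushed, the columns $0,\dots,i$ have stopped
growing, and $\ell$ has passed the point of convergence of $M_n$ on $C_{F^*}$.
The lowest non-permanent entry, if there is one, is eventually removed. So in
one of these stages the stack after step~(1) consists of the permanent entries
only. Step~(2) then pushes an entry with label $i$ directly on top of them. This
entry is never removed, a contradiction.
\end{proof}

\begin{proposition}\label{prop:lowNU}
There is a collection of co-finite languages in $[\Inf\WMon\Mex]$ such that
every overhead with which it is $\NU$-learnable computes $\emptyset'''$.
\end{proposition}

\begin{proof}
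To find an attack, search for $x,t,y$ with
\[\ell\le x<t\le y\qquad\text{and}\qquad y\in W_j,
\text{ where }j=M_n(C_{F\cup\{x\}}[t]).\]
The attack is $(\{x,y\},y+1)$. The size of $F$ is thus always odd.

For non-empty finite $E$ let $W_{v(E)}=C_E\cup W_{p(\min E)}$, and let
$v(\emptyset)=u(\emptyset)$. On a string $\sigma$ with $E=\ngt(\sigma)$, the
learner $M$ outputs $u(\emptyset)$ if $E$ is empty. Otherwise, with $c=\min E$,
\[M(\sigma)=\begin{cases}
p(c),&\text{if $|E|$ is odd};\\
v(E),&\text{if $|E|$ is even and }W_{p(c)}^{|\sigma|}\cap E=\emptyset;\\
u(E),&\text{otherwise}.
\end{cases}\]

To see that $M$ is weakly monotonic, let $W_{M(\sigma)}$ be consistent with
$\tau\sqsupseteq\sigma$. If $|E|$ is even, then $W_{M(\sigma)}\supseteq C_E$.
Consistency forces $\ngt(\tau)=E$ and
$W_{M(\sigma)}=C_E\subseteq W_{M(\tau)}$. If $|E|$ is odd, then $W_{p(c)}$
avoids $\ngt(\tau)$. So one of the first two cases applies to $\tau$, and
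$W_{p(c)}\subseteq W_{M(\tau)}$.

If $|E|$ is even, $M$ learns $C_E$ with final index $u(E)$ or $v(E)$. Hence
$C_E\in\CalL(M)$ for all typical $E$ of even size.

Let $M_n$ $\NU$-learn $\CalL(M)$ with overhead $g$, and let $w_3(e)$ be defined.
For every tag with task $\langle n,e\rangle$ all searches succeed. Indeed, by
Lemma~\ref{lem:count}(i) there is $x\ge\ell$ with $C_{F\cup\{x\}}\in\CalL(M)$,
and $M_n$ eventually outputs an index of this set. By Lemma~\ref{lem:stack},
each of these tags $c$ yields a co-finite language $W_{p(c)}$ with tag $c$ and
an odd number of holes. On it $M$ converges to $p(c)$. By
Lemma~\ref{lem:count}(ii), one such language $L=W_{p(c)}$ lies in $\CalL(M)$.

Let $i$ be the final index of $M_n$ on $L$. Suppose that $i$ is a permanent
label, and let $j$ and $y$ belong to its attack. Then on $L$ the learner $M_n$
outputs $i$, later $j$ with $y\in W_j\setminus L$, and finally $i$ again. This
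is a U-shape. So Lemma~\ref{lem:stack} gives
\begin{equation}\label{eq:w3}
w_3(e)\le i\le g(\mu(L))\le
g\bigl(\max\{p(c)\mid c\text{ has task }\langle n,e\rangle\}\bigr).
\end{equation}
The right-hand side is a total $g$-computable function of $e$. By
Lemma~\ref{lem:jump}, $g$ computes $\emptyset'''$.
\end{proof}

Even returns that are purely syntactic can be worth three jumps.

\begin{proposition}\label{prop:lowSNU}
There is a collection of co-finite languages in $[\Inf\Dec\Mex]$ such that every
overhead with which it is $\SNU$-learnable computes $\emptyset'''$.
\end{proposition}

\begin{proof}
To find an attack on $i$, search for $x,t$ with $\ell\le x<t$ and
$M_n(C_{F\cup\{x\}}[t])\ne i$. Let $r$ be the total number of computation steps
that the construction for $c$ has made when they are found. We say that
$F\cup\{x\}$ is \emph{adopted at time $r$}, and the attack is
$(\{x\},\max\{t,r\})$. The set $\{c\}$ is adopted at time $0$. Non-empty initial
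segments of adopted sets are adopted. If $W_{p(c)}$ is co-finite, then its
complement is $F^*$, which is adopted.

Let $v(\emptyset)=u(\emptyset)$. For finite $E$ with minimum $c$, the program
$v(E)$ enumerates each $y\in C_E$ such that $E$ has not been adopted by time
$y$. If $E$ is ever adopted, it also enumerates $W_{p(c)}$. When $E$ is adopted
at time $r$, step~(3) puts $[0,r)\setminus E$ into $W_{p(c)}$. Therefore
\[W_{v(E)}=\begin{cases}W_{p(c)},&\text{if $E$ is ever adopted};\\
C_E,&\text{otherwise}.\end{cases}\]
On $\sigma$ with $E=\ngt(\sigma)$, let $M$ output $p(\min E)$ if $E$ has been
adopted by time $|\sigma|$, and $v(E)$ otherwise.

On a language with tag $c$, the learner $M$ first conjectures $\N$. It then
conjectures $W_{p(c)}$ as long as $E$ is a set that is ever adopted. After that
it conjectures decreasing sets $C_E$ with $E$ never adopted. None of these
equals $W_{p(c)}$, and only the first conjectured set contains $c$. So $M$ is
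decisive.

Let $M_n$ $\SNU$-learn $\CalL(M)$ with overhead $g$, let $w_3(e)$ be defined,
and let $c$ have task $\langle n,e\rangle$. Suppose that a search for an attack
on $i$ fails. Then no set $F\cup\{x\}$ with $x\ge\ell$ is ever adopted, so $M$
learns $C_{F\cup\{x\}}$ with final index $v(F\cup\{x\})$. By
Lemma~\ref{lem:count}(i), infinitely many of these languages are in $\CalL(M)$.
But $M_n$ converges to $i$ on all of them, a contradiction.

So all searches succeed. The set $F^*$ is finite and adopted, and $M$ learns
$W_{p(c)}$ with final index $p(c)$. By Lemma~\ref{lem:count}(ii) we can choose
$c$ such that $L=W_{p(c)}\in\CalL(M)$. On $L$, each permanent label is output by
$M_n$ and then abandoned. By $\SNU$, the final index of $M_n$ is therefore not a
permanent label. Hence \eqref{eq:w3} holds again, and $g$ computes
$\emptyset'''$.
\end{proof}

\subsection{The Second Jump}

In the next construction two small programs take turns. If the opposing learner
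always answers with small programs, then two of its answers describe the same
set, with a different set conjectured between them.

\begin{proposition}\label{prop:lowDec}
There is a collection of co-finite languages in $[\Inf\SNU\Mex]$ such that every
overhead with which it is $\Dec$-learnable computes $\emptyset''$.
\end{proposition}

\begin{proof}
Let $c$ have task $\langle n,e\rangle$. We enumerate $W_{p(c)}$ and $W_{q(c)}$,
starting with $F=\{c\}$ and $\ell=c+1$. To \emph{run} one of these two sets
\emph{along} a finite set $D$ means the following. Let $\ell_0$ be the current
value of $\ell$. Repeatedly increase $\ell$ by one and enumerate
$[0,\ell)\setminus D$ into the set, until $i=M_n(C_D[\ell])$ satisfies
\begin{equation}\label{eq:exit}
i\le\max(W_e^\ell\cup\{0\})\qquad\text{and}\qquad
W_i^\ell[\ell_0]=C_D[\ell_0].
\end{equation}
The run then \emph{returns} $i$. The construction repeats the following round.
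\begin{enumerate}[label=(\arabic*)]
\item Run $W_{p(c)}$ along $F$.
\item Search for an odd $x$, a number $t$ and an even $y$ with
$\ell\le x<t\le y$ and $y\in W_j$, where $j=M_n(C_{F\cup\{x\}}[t])$. Add $y$ to
$F$ and set $\ell=y+2$.
\item Run $W_{q(c)}$ along $F\cup\{x,y+1\}$.
\end{enumerate}
New holes are always chosen above everything enumerated so far. Hence there are
four possible outcomes.
\begin{itemize}
\item A step (1) never ends. Then $W_{p(c)}=C_F$ has no odd hole above $c$, and
$W_{q(c)}$ is finite.
\item A step (2) never ends. Then both sets are finite.
\item A step (3) never ends. Then $W_{q(c)}=C_{F\cup\{x,y+1\}}$ has exactly two
odd holes above $c$, and $W_{p(c)}$ is finite.
\item All rounds end. Then both sets equal the complement $B$ of the union of
all values of $F$, and $B$ is not co-finite.
\end{itemize}

On $\sigma$ with non-empty $E=\ngt(\sigma)$ and $c=\min E$, let $M$ output
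$p(c)$ if $E$ has no odd element above $c$, and $q(c)$ if it has exactly two. In
all other cases, including $E=\emptyset$, it outputs $u(E)$. The learner
abandons $u(E)$ only after a new negative datum. It abandons $p(c)$ only after
an odd hole above $c$, and $q(c)$ only after a third one. By the list of
outcomes, it never abandons a correct hypothesis on a co-finite language. So it
obeys $\SNU$ on $\CalL(M)$.

Let $M_n$ $\Dec$-learn $\CalL(M)$ with overhead $g$, let $W_e$ be finite, and
let $c$ have task $\langle n,e\rangle$. Step~(2) always ends, because
$C_{F\cup\{x\}}\in\CalL(M)$ for some odd $x\ge\ell$ by
Lemma~\ref{lem:count}(i).

Suppose that all rounds end. All returned values are at most $w_2(e)$. So the
same pair $i,i'$ is returned by steps (1) and (3) in infinitely many rounds. If
such a round starts with $\ell=a$, then by \eqref{eq:exit} there are $s,s'\ge a$
with $W_i^s[a]=W_{i'}^{s'}[a]=B[a]$. Since $a$ is unbounded, $W_i=W_{i'}=B$. Fix
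one such round, and let $\tau$ be the string on which its step~(3) ends. Along
$\tau$, the learner $M_n$ outputs $i$, $j$ and $i'$ in this order, and
$y\in W_j\setminus B$. By Lemma~\ref{lem:count}(i), adding a suitable third odd
hole extends $\tau$ to a member of $\CalL(M)$. This contradicts decisiveness.

So for every $c$ with task $\langle n,e\rangle$ some run never ends. It produces
a co-finite language $L_c$ with tag $c$, which $M$ learns with final index
$p(c)$ or $q(c)$. By Lemma~\ref{lem:count}(ii), some $L_c$ lies in $\CalL(M)$.
The final index $i$ of $M_n$ on $L_c$ satisfies the second condition of
\eqref{eq:exit} for all large $\ell$. So it violates the first, and
\[w_2(e)<i\le
g\bigl(\max\{p(c),q(c)\mid c\text{ has task }\langle n,e\rangle\}\bigr).\]
By Lemma~\ref{lem:jump}, $g$ computes $\emptyset''$.
\end{proof}

For weak monotonicity we do not obtain a bound on $w_2$ directly. Instead, the
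opposing learner has to pay at one of two scales, and we show that this is
enough.

\begin{proposition}\label{prop:lowWMon}
There is a collection of co-finite languages in $[\Inf\Mex]$ such that every
overhead with which it is $\WMon$-learnable computes $\emptyset''$.
\end{proposition}

\begin{proof}
Let $c$ have task $\langle n,e,e'\rangle$. Put $m_s=\max(W_e^s\cup\{0\})$ and
$m'_s=\max(W_{e'}^s\cup\{0\})$. The construction is either \emph{paused} or
\emph{running}. It starts paused, with $F=\{c\}$, $\ell=c+1$ and
$K=J=\emptyset$. At stage $s$ it carries out the first of the following cases
that applies.
\begin{enumerate}[label=(\arabic*)]
\item There are $i<m_s$ with $i\notin K$ and $y\in W_i^s$ with $y\ge\ell$. For
the least such pair, add $i$ to $K$ and $y$ to $F$, set $\ell=y+1$ and
$J=\emptyset$, and pause.
\item The construction is paused. Let $j=M_n(C_F[s])$. If $j<m'_s$ and
$j\notin J$, add $j$ to $J$ and start running.
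\item The construction is running. Increase $\ell$ by one and let
$i=M_n(C_F[s])$. If $i<m_s$ and $i\notin K$, pause.
\end{enumerate}
After each stage, enumerate $[0,\ell)\setminus F$ into $W_{p(c)}$. The program
$q(c,k)$ waits until $|K|=k$ and then enumerates $C_F$ for the value of $F$ at
that moment.

On $\sigma$ with $c=\min\ngt(\sigma)$, the learner $M$ simulates $|\sigma|$
stages for $c$. It outputs $p(c)$ if the construction is then running, and
$q(c,|K|)$ if it is paused. Without negative data it outputs $u(\emptyset)$.

Let $M_n$ $\WMon$-learn $\CalL(M)$ with overhead $g$, and let $m=w_2(e)$ and
$m'=w_2(e')$ both be defined. Case~(1) applies at most $m$ times. Afterwards the
construction starts running at most $m'$ times. So $F$, $K$ and $J$ reach final
values, and the construction is eventually always running or always paused. Let
$L=C_F$ for the final $F$. No member of $K$ is an index of $L$. By
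Lemma~\ref{lem:count}(ii) we can choose $c$ with task $\langle n,e,e'\rangle$
such that $c\le4\mu(L)$.

Suppose that the construction is eventually always running. Then $W_{p(c)}=L$,
and $L\in\CalL(M)$. The final index of $M_n$ on $L$ is not in $K$, and it is at
least $m$ because it does not cause a pause. Hence $m\le g(p(c))$.

Suppose that it is eventually always paused. Then $\ell$ stays bounded, so $W_i$
is finite for all $i<m$ outside $K$. Thus $\mu(L)\ge m\ge|K|$. The learner $M$
converges to the index $q(c,|K|)$ of $L$, and $L\in\CalL(M)$. Let $j$ be the
final index of $M_n$ on $L$. If $j\in J$, then $j$ entered $J$ after the last
use of case~(1), and the construction later paused by case~(3). So on $L$ the
learner $M_n$ outputs $j$ and later an index of a finite set. Since $W_j=L$,
this contradicts $\WMon$. Therefore $j\notin J$, and case~(2) shows
$m'\le j\le g(q(c,|K|))$.

Take maxima over all $c$ with task $\langle n,e,e'\rangle$ and over
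$|K|\le m$. This gives total $g$-computable functions $G$ and $G'$ such that,
whenever $W_e$ and $W_{e'}$ are finite,
\begin{equation}\label{eq:either}
w_2(e)\le G(e,e')\qquad\text{or}\qquad w_2(e')\le G'(e,e',w_2(e)).
\end{equation}

Now let $r\le1$ and suppose that $g$ computes $\emptyset^{(r)}$. Take
$\varepsilon$ from Lemma~\ref{lem:jump}(i), and let $\psi$ be the restriction of
$w_2\circ\varepsilon$ to $\dom(\theta_r)$. It is partial $g$-computable. We
claim that $g$ computes a bound on $\psi$. This is clear if, for some $y$, the
function $x\mapsto G(\varepsilon(x),\varepsilon(y))$ bounds $\psi$. Otherwise,
given any $y$, the oracle $g$ finds an $x\in\dom(\psi)$ with
$\psi(x)>G(\varepsilon(x),\varepsilon(y))$. If $\psi(y)$ is defined, then
\eqref{eq:either} gives
$\psi(y)\le G'(\varepsilon(x),\varepsilon(y),\psi(x))$. This proves the claim.
As $\psi\ge\theta_r$, it follows that $g$ computes $\emptyset^{(r+1)}$. Taking
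$r=0$ and then $r=1$ completes the proof.
\end{proof}

\subsection{Completing the Picture}

\begin{theorem}\label{thm:main}
Let $\delta,\delta'\in\Delta$, and let $d=d(\delta,\delta')$ be as in
Table~\ref{tab:cost}.
\begin{enumerate}
\item Every collection of infinite languages in $[\Inf\delta\Mex]$ is
$\delta'$-learnable with a $\emptyset^{(d)}$-computable overhead.
\item There is a collection of co-finite languages in $[\Inf\delta\Mex]$ that is
$\delta'$-learnable with an $A$-computable overhead if and only if
$A\ge_T\emptyset^{(d)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the implications \eqref{eq:backbone} throughout.

(i) The entries $3$ follow from Proposition~\ref{prop:conv}(i). The entries $2$
follow from Propositions~\ref{prop:conv}(iii), \ref{prop:wmon}(ii) and
\ref{prop:dec}. The entries $0$ follow from Propositions~\ref{prop:conv}(ii)
and \ref{prop:wmon}(i).

(ii) By (i), only necessity for $d>0$ remains. Proposition~\ref{prop:lowNU}
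covers the entries $3$ in the rows $\T$ and $\WMon$, and
Proposition~\ref{prop:lowSNU} covers those in the rows $\NU$ and $\Dec$.
Proposition~\ref{prop:lowWMon} covers $d(\T,\WMon)$. The remaining entries $2$
are covered by Proposition~\ref{prop:lowDec}, whose collection also lies in
$[\Inf\Conv\Mex]$ by Proposition~\ref{prop:conv}(ii).
\end{proof}

\begin{corollary}
On collections of infinite languages, the inclusions between the seven criteria
$[\Inf\delta\Mex]$ are exactly those of Figure~\ref{fig:map}. The same map
results if limit-computable overheads are allowed.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, an inclusion holds exactly if the corresponding entry
is $0$. The simulations for these entries also preserve
$\emptyset'$-computability of the overhead. For the other entries, no
$\emptyset'$-computable overhead suffices.
\end{proof}

\section{Further Research}

The remaining delayable restrictions of \cite{AKS18} are cautiousness,
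monotonicity and strong monotonicity. They reduce learning power even when size
is ignored. One can still ask what overhead they cause on the collections that
admit them.

In $\Ex$-learning from text, U-shapes can always be removed \cite{BCMSW08}. Our
separating collections depend on negative data, so the exact price of this
removal is not determined by the present results.

Finally, Theorem~\ref{thm:main} starts from a computable overhead, and
Propositions~\ref{prop:wmon}(ii) and \ref{prop:dec} use this assumption to
detect expiry. We do not know the map that results when both learners may have a
$\emptyset''$-computable overhead.

\end{document}
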